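\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}

\begin{document}

\title{UB3 Revisited: A Short Proof of the Error Bound for Best Beam Identification via Unimodal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Millimeter wave links rely on narrow beams, and the best of $K$ beams has to be found within a fixed number $T_1$ of time slots. Ghosh, Rahman, Hanawal and Zlatanov proposed the elimination algorithm UB3 for this task. For unimodal mean signal strengths whose consecutive values differ by at least $D_L$, they bounded its error probability by a sum of four exponentials, one of which has a coefficient of order $\log K$. We give a short proof of their theorem by proving the stronger bound $4\exp(-T_1D_L^2/12)$, in which $K$ does not appear. When the phases are counted backwards, a single estimate covers all of them, and it halves at every step. We also give an integer rounding of the algorithm that keeps this bound, and we derive the accompanying lower bound from the Cauchy--Schwarz inequality.
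\end{abstract}

\begin{IEEEkeywords}
mmWave, unimodal bandits, fixed-budget pure exploration
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A millimeter wave (mmWave) base station compensates for path loss by transmitting in one of $K$ narrow beams. Before sending data, it has $T_1$ time slots in which to measure the received signal strength (RSS) of some beams and settle on one. This beam alignment task is a fixed-budget pure exploration bandit problem. When one propagation path dominates, the mean RSS is commonly modeled as a unimodal function of the beam index.

Ghosh, Rahman, Hanawal and Zlatanov \cite{ub3} designed the algorithm \emph{Unimodal Bandit for Best Beam} (UB3) for this model. It discards a third of the beams in each of $L=\log_{3/2}(K/3)$ phases and then compares the last three. Their main theorem \cite[Thm.~1]{ub3} states that if neighboring means differ by at least $D_L$, the error probability is at most
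\begin{align}
&2\exp\Big\{-\frac{T_1D_L^2}{18}\Big\}+2\exp\Big\{-\frac{T_1KD_L^2}{32}\Big\}\nonumber\\
&+2\exp\Big\{-\frac{T_1KD_L^2}{72}\Big\}+2(L-2)\exp\Big\{-\frac{T_1D_L^2}{16}\Big\}.\label{eq:old}
\end{align}
These terms come from three separate calculations: one for the first two phases, one for the intermediate phases and one for the last phase.

A stronger statement is easier to prove. Going back one phase multiplies the spacing of the sampled beams by $3/2$, and divides the guaranteed number of samples by $3/2$. The error exponent is quadratic in the spacing and linear in the number of samples, so it grows by $3/2$. The bound on the probability of a wrong comparison is therefore raised to the power $3/2$, which at least halves any number below $1/4$. Hence the whole run costs at most twice the bound for the last phase. This argument needs no grouping of the phases and no calculation with $K$ or $L$.

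The paper contains the following results.
\begin{itemize}
\item In Sec.~\ref{sec:upper} we bound the error probability of UB3 by $4\exp(-T_1D_L^2/12)$. This implies \eqref{eq:old} with its exact constants. The complete proof is Appendix~A.
\item The analysis in \cite{ub3} ignores rounding. As a supplement, Sec.~\ref{sec:round} gives an implementation with integer beam indices and sample sizes, for which we prove the same bound.
\item In Sec.~\ref{sec:lower} we obtain the lower bound of \cite[Thm.~3]{ub3} directly, with better constants and for every budget.
\end{itemize}

\subsection{Related Work}
UB3 builds on the line search elimination method of Yu and Mannor \cite{yu}. Apart from \cite{ub3}, the analysis closest to ours is that of Hsu et al.\ \cite{hsu}, who study noisy ternary search on an interval under a minimum slope assumption. Their bound has one term per phase, and their allocation makes these terms equal, so the number of phases remains as a factor. Both \cite{ub3} and \cite{hsu} combine a union bound over phases with Hoeffding's inequality, and we keep these two ingredients. Geometrically decaying phase errors are also a familiar device, used for example in Median Elimination \cite{evendar}. Our observation is that the schedule of UB3, read backwards, already has this property.

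Ghosh, Hanawal and Zlatanov \cite{tmlr} later studied the same bandit problem, and their stated error bound again has a factor $\log K$. Poiani et al.\ \cite{poiani} treat the fixed-confidence version. Balagopalan et al.\ \cite{fc2fb} convert fixed-confidence algorithms into fixed-budget ones, and so obtain guarantees for unimodal bandits with a finer dependence on the gaps. Cheshire et al.\ \cite{cheshire} use binary search with backtracking for monotone and concave thresholding problems. The last three works concern algorithms other than UB3.

The lower bound in \cite{ub3} is adapted from Carpentier and Locatelli \cite{carpentier}. Other proofs of bounds of that type appear in \cite[App.~E]{barrier} and \cite[App.~D]{li}. Ours is an application of the classical two-point method with the $\chi^2$ divergence \cite[Ch.~2]{tsybakov}.

\section{Problem Setup}\label{sec:setup}
We use the model of \cite{ub3} and recall only what the analysis needs.

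\subsection{System Model}
The beams, also called arms, are indexed by $1,\dots,K$. Selecting arm $k$ in a slot returns an RSS sample from a fixed distribution with mean $\mu_k$. Samples are independent across arms and slots. They are assumed bounded in \cite{ub3}. Since \eqref{eq:old} depends on their scale, we make the usual normalization to $[0,1]$ explicit.

\begin{defi}[Unimodality]
The means are unimodal with best arm $k^*$ if $\mu_1<\dots<\mu_{k^*}>\dots>\mu_K$.
\end{defi}

\subsection{Problem Formulation}
A policy draws at most $T_1$ samples, choosing each arm in the light of the earlier observations, and then outputs an arm $\hat k$. Its error probability is $P(\hat k\ne k^*)$.

\section{Algorithms}\label{sec:algo}

\subsection{UB3}
UB3 \cite{ub3} has $L$ elimination phases and a final phase, where $L\ge2$ as the count $L-2$ in \eqref{eq:old} presupposes. We label each phase by the number $m$ of phases that follow it. Thus the phases are run in the order $m=L,\dots,1,0$, and phase $l$ of \cite{ub3} has label $m=L+1-l$. In this notation, phase $m$ receives
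\[
\frac{T_1}{3}\Big(\frac23\Big)^{\min\{m,\,L-2\}}
\]
slots, and these numbers add up to $T_1$. The slots of a phase are shared equally among a few arms, which we call \emph{probes}. The probe with the largest empirical mean in that phase \emph{wins}, with ties broken arbitrarily.

A phase $m\ge1$ has four probes $k^M\le k^A<k^B\le k^N$, placed at the ends and the trisection points of the surviving range. If $k^M$ or $k^A$ wins, the right third of the range is discarded. Otherwise the left third is discarded. Phase $0$ probes the three remaining arms and outputs the winner.

The analysis in \cite{ub3} disregards rounding, so the range in phase $m$ has size $3(3/2)^m$. We use only the following three properties, which can be read off from this description.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item In a phase $m\ge1$, a win by $k^M$ or $k^A$ discards only arms $k\ge k^B$, and a win by $k^B$ or $k^N$ discards only arms $k\le k^A$.
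\item In a phase $m\ge1$ we have $k^B-k^A\ge(3/2)^m$. At most three arms reach phase $0$.
\item Each probe of phase $m\ge0$ is sampled $n_m\ge\frac{T_1}{12}(2/3)^m$ times.
\end{enumerate}

\subsection{Rounding}\label{sec:round}
This subsection is not needed for the proof of \eqref{eq:old}. It shows how to dispense with the convention of disregarding rounding, which takes some care.

\begin{rem}
The pseudo-code in \cite{ub3} takes the $\lceil j/3\rceil$th and $\lfloor 2j/3\rfloor$th of $j$ surviving arms as $k^A$ and $k^B$. These coincide when $j=4$. For $K=16$, $k^*=3$, $\mu_2>\mu_4$ and noiseless samples, the first four phases then keep the first $10$, $6$, $4$ and $2$ arms, so $k^*$ is lost for every budget. Thus \eqref{eq:old} cannot hold for that particular rounding.
\end{rem}

The remedy is to round the probes and leave the range unrounded. For $K\ge5$, define \emph{rounded UB3} as follows. Take $L=\lceil\log_{3/2}(K/3)\rceil$ and start from the real interval $(0,3(3/2)^L]$. In a phase $m\ge1$, cut the current interval into equal thirds $(u,a]$, $(a,b]$, $(b,v]$. Let $k^M,k^A$ be the first and last integers of the left third, and $k^B,k^N$ those of the right third. Discard a third according to the winner, as above. Integers larger than $K$ are dummy arms that are never sampled and never win (compare the arms of mean $-\infty$ in \cite{cheshire}). Round all sample sizes down, and output an arbitrary arm if one of them is zero.

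Property (P1) is clear. Property (P2) holds because $k^A\le a<b<k^B$, $b-a=(3/2)^m$, and the last interval has length $3$.

\section{Analysis}\label{sec:analysis}
We first state the upper bound and then the lower bound. The upper bound uses the gap condition of \cite{ub3}, which goes back to \cite{yu}.

\begin{assu}\label{assu:gap}
The means are unimodal, and neighboring means differ by at least $D_L>0$.
\end{assu}

The only result we quote is Hoeffding's inequality \cite[Thm.~2]{hoeffding}: a sum of $N$ independent variables, each confined to an interval of length $1$, exceeds its mean by $t>0$ or more with probability at most $e^{-2t^2/N}$. Suppose that $\mu_i>\mu_j$. Applying the inequality to $n$ samples of arm $j$ and the negatives of $n$ samples of arm $i$ shows that the empirical means satisfy
\begin{equation}\label{eq:hoeffding}
P(\hat\mu_j\ge\hat\mu_i)\le\exp\{-n(\mu_i-\mu_j)^2\}.
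\end{equation}

\subsection{Upper Bound for UB3}\label{sec:upper}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{assu:gap}, UB3 as analyzed in \cite{ub3}, and more generally any implementation of it with properties (P1)--(P3), satisfies
\begin{equation}\label{eq:new}
P(\hat k\ne k^*)\le4\exp\Big\{-\frac{T_1D_L^2}{12}\Big\}.
\end{equation}
\end{thm}

\begin{cor}[Theorem 1 of \cite{ub3}]\label{cor:old}
For $L\ge2$ and $K\le3(3/2)^L$, the right side of \eqref{eq:new} is at most \eqref{eq:old}. Hence \eqref{eq:old} bounds the error probability of UB3.
\end{cor}
\begin{proof}
Both statements are proved in Appendix~A.
\end{proof}

In particular, a budget of $12D_L^{-2}\ln(4/\delta)$ slots gives error probability at most $\delta$, and the number of beams enters only through $D_L$. Rounding does not change this.

\begin{prop}\label{prop:round}
Under Assumption~\ref{assu:gap}, for all integers $K\ge5$ and $T_1\ge1$, rounded UB3 uses at most $T_1$ slots and satisfies \eqref{eq:new}.
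\end{prop}
\begin{proof}
See Appendix~B.
\end{proof}

\subsection{Lower Bound for Unimodal Bandits}\label{sec:lower}
The instances are those of \cite{ub3}. In the base instance, arm $k$ is Bernoulli with mean $\frac12-d_k\in[\frac14,\frac12]$. Here $1<k^*<K$, $d_{k^*}=0<d_{k^*\pm1}$, and $d_k$ is nondecreasing as $k$ moves away from $k^*$ in either direction. For $i\in\{k^*-1,k^*+1\}$, instance $i$ is obtained by raising the mean of arm $i$ to $\frac12+d_i$, which moves the peak to $i$. Write $P_{k^*}$ for probabilities under the base instance and $P_i$ for those under instance $i$. Let
\[
\bar H(i)=\sum_{k\in\{i-1,i+1\}}\frac1{(d_i+d_k)^2},
\]
where an index outside $\{1,\dots,K\}$ is omitted.

\begin{thm}\label{thm:lower}
For every policy and every budget $T_1$, there is an $i\in\{k^*-1,k^*+1\}$ such that
\[
P_i(\hat k\ne i)\ge\frac14\exp\Big\{-\frac{27\,T_1}{\bar H(i)}\Big\}.
\]
\end{thm}
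\begin{proof}
See Appendix~C.
\end{proof}

This is \cite[Thm.~3]{ub3} with $\frac14$ and $27$ in place of $\frac16$ and $75$. The index $i$ on the right side is left unquantified there, and we read it as the instance on which the error is measured.

\section{Conclusion and Future Work}
The error bound of UB3 follows from one estimate that is valid in every phase. Summing this estimate also removes the factor $\log K$ and improves the leading exponent from $T_1D_L^2/18$ to $T_1D_L^2/12$. The exponents of the upper and lower bounds agree up to a constant factor when the two gaps at the peak are comparable to $D_L$. A small gap far from the peak weakens only the upper bound, and it would be useful to know the best sampling schedule for such instances.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:old}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
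Put $y=\exp\{-T_1D_L^2/12\}$. We may assume $y\le1/4$, since otherwise \eqref{eq:new} is trivial.

Condition on the history before phase $m$, and suppose that $k^*$ has survived so far. Call a probe \emph{fatal} if its win would discard $k^*$. By (P1) and (P2) there are at most two fatal probes, and for each fatal $j$ there is a probe $i$ between $k^*$ and $j$, possibly $k^*$ itself, with $|i-j|\ge(3/2)^m$. Indeed, for $m=0$ take $i=k^*$. For $m\ge1$ take $i=k^A$ if $k^*\le k^A$ and $i=k^B$ if $k^*\ge k^B$; otherwise no probe is fatal.

Assumption~\ref{assu:gap} gives $\mu_i-\mu_j\ge|i-j|D_L$. By \eqref{eq:hoeffding} and (P3), the probe $j$ wins with probability at most
\begin{equation}\label{eq:phase}
e^{-n_m|i-j|^2D_L^2}\le y^{(3/2)^m}\le y^{1+m/2}\le2^{-m}y.
\end{equation}
Summing over the fatal probes and the phases gives
\[
P(\hat k\ne k^*)\le2\sum_{m\ge0}2^{-m}y=4y.\qedhere
\]
\end{proof}

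\begin{proof}[Proof of Corollary~\ref{cor:old}]
With $x=T_1D_L^2$, the AM--GM inequality gives $4e^{-x/12}\le2e^{-x/18}+2e^{-x/9}$. If $L\ge3$, then $2e^{-x/9}$ is at most the fourth term of \eqref{eq:old}. If $K\le8$, which covers $L=2$, it is at most the third term.\footnote{If one inserts a non-integer $L\ge2$ in \eqref{eq:old}, the cases $K=9,10$ remain. There $L>5/2$, so the last two terms add up to at least $e^{-5x/36}+e^{-x/12}\ge2e^{-x/9}$.}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}
\begin{proof}
Rounding down respects the budget. Let $n_m$ denote the sample sizes before rounding, so that $n_0=T_1/9$, and again assume $y\le1/4$.

One of the arms $1$ and $K$ is at distance at least $(K-1)/2$ from $k^*$, so $D_L\le2/(K-1)$. Since $T_1D_L^2\ge12\ln4>16$, we get $T_1>4(K-1)^2\ge8K$. As $K>3(3/2)^{L-1}$, it follows that
\[
n_m\ge\frac{T_1}{12}\Big(\frac23\Big)^{L-2}>\frac{3T_1}{8K}>3,
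\]
and hence $\lfloor n_m\rfloor\ge\frac34n_m$.

Take $i$ and $j$ as in Appendix~A. We may suppose that $j$ is not a dummy arm. Then neither is $i$, which lies between $k^*$ and $j$. The distance $g=|i-j|$ is an integer with $g\ge(3/2)^m>m$, so $g\ge m+1$. For $m\ge1$, property (P3) gives $n_mg\ge T_1/12$, and therefore
\[
\lfloor n_m\rfloor g^2\ge\frac34\cdot\frac{T_1}{12}(m+1)\ge\frac{T_1}{12}\Big(1+\frac m2\Big).
\]
For $m=0$ we have $\lfloor n_0\rfloor g^2\ge\frac34\cdot\frac{T_1}9=\frac{T_1}{12}$. Thus $j$ wins with probability at most $y^{1+m/2}\le2^{-m}y$, as in \eqref{eq:phase}, and the same sum gives \eqref{eq:new}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The events $\{\hat k=k^*-1\}$ and $\{\hat k=k^*+1\}$ are disjoint, so we can choose $i\in\{k^*-1,k^*+1\}$ with $P_{k^*}(\hat k\ne i)\ge1/2$. Write $d=d_i\le1/4$.

Let $Z=dP_{k^*}/dP_i$ be the likelihood ratio of the whole run, including any internal randomness of the policy. It is a product with one factor per slot. The factor is $1$ unless arm $i$ is sampled, in which case its second moment under $P_i$, given the past, is
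\[
\frac{(\frac12-d)^2}{\frac12+d}+\frac{(\frac12+d)^2}{\frac12-d}
=1+\frac{4d^2}{\frac14-d^2}\le e^{64d^2/3}.
\]
Conditioning slot by slot gives $\mathbb E_i[Z^2]\le e^{64T_1d^2/3}$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\big(\mathbb E_i[Z\,\mathbf 1\{\hat k\ne i\}]\big)^2\le e^{64T_1d^2/3}\,P_i(\hat k\ne i).
\]
One neighbor of $i$ is $k^*$. The other, if it exists, has $d_k\ge d$. Hence $\bar H(i)\le5/(4d^2)$, and so $64d^2/3\le27/\bar H(i)$.
\end{proof}

\end{document}
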